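# Counting Maximal Clusters with an Application to the Precision of Cluster Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster ranking algorithm has to output the *maximal clusters* of a network. Roughly, these are the sets of nodes that no sparsest vertex separator of a larger set breaks apart. They include the maximal cliques, but they may also be large, sparse, and nested. We ask how many of them an unweighted network can have.

For $n\ge166$, the maximum over $n$-node networks is exactly one more than the Moon–Moser bound for maximal cliques. A network of degeneracy $d\ge2$ has $O(d^8\,3^{d/3}\,n)$ maximal clusters. The linear dependence on $n$ and the base $3^{1/3}$ are both optimal.

We then analyze the candidate identification procedure of the C-Rank algorithm, run with exact sparsest separators. For every fixed $d\ge2$, it lists $n^{\Theta(\log n)}$ candidates in the worst case, although only $O(n)$ of them can be maximal. We give a procedure that also has full recall and needs at most $2^dn^2$ exact separator computations.

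## 1 Introduction

**Maximal clusters.** Bar-Yossef, Guy, Lempel, Maarek, and Soroka [2] proposed to cluster a network by listing its maximal clusters in order of strength. Their notion of maximality has no size or density parameter. A set is discarded if it lies in a larger clique, or if a sparsest vertex separator of some larger set cuts through it. Their algorithm, C-Rank, finds all the remaining sets by recursively splitting the network along sparsest separators.

The framework is useful only if the desired output is manageable. The authors of [2] note that it can be exponentially long, but to our knowledge no one has asked how long it can be, or whether it is short in sparse networks. The usual argument for cliques does not apply. A clique lies within the neighborhood of each of its members, whereas a maximal cluster may be a bounded-degree expander containing half of the network. The definitions are given in Section 3.

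**Arbitrary networks.** We show that fewer than $2^{n/2+1}$ maximal clusters fail to be cliques. From this we derive the exact maximum number of maximal clusters for $n\ge166$. It is $g(n)+1$, where $g(n)\approx3^{n/3}$ is the maximum number of maximal cliques. These results appear in Section 4.

**Sampling from one node.** Our main tool is a randomized procedure, EgoChain, which shrinks the network around a given node $u$. It outputs a single chain of nested sets. Every maximal cluster containing $u$ appears on this chain with probability at least $3^{-\deg(u)/3}$, however large the cluster is. The procedure is analyzed in Section 5.

**Sparse networks.** A network is *$d$-degenerate* if each of its subnetworks has a node of degree at most $d$. This allows hubs of arbitrarily high degree. Our main result is that for $d\ge2$ such a network has $O(d^8\,3^{d/3}\,n)$ maximal clusters, which is optimal up to the factor $d^8$. The proof combines EgoChain with a structural fact: in every large maximal cluster, a fraction of the nodes have bounded degree in the *whole* network, where the fraction and the bound depend only on $d$. We also obtain a listing algorithm with full recall that makes at most $2^dn^2$ exact separator computations. Section 6 gives the details.

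**Precision of C-Rank.** The recall of C-Rank is proved in [2], while its precision is only measured empirically. The algorithm is expected there to be fast when maximal clusters are few. We show that this fails in the worst case. With exact separators, and under any tie-breaking rule, C-Rank lists $n^{\Omega(\log n)}$ candidates on certain 2-degenerate networks. For fixed $d$, this is tight up to the constant in the exponent. The construction is presented in Section 7.

## 2 Related work

The closest earlier results concern cliques. Moon and Moser [11] determined the maximum number of maximal cliques, and Jin and Li [7] determined the second largest value. Eppstein, Löffler, and Strash [5] showed that the maximum for $d$-degenerate networks is $(n-d)3^{d/3}$, when $3$ divides $d$ and $n\ge d+3$. Every maximal clique is a maximal cluster, so we count a larger family. Our lower bounds on its size come from [5, 11], and the idea of charging a set to its first node in a degeneracy ordering is used in [5].

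Other overlapping communities have also been counted. For a fixed $k$, the $k$-vertex-connected components are linear in number [13], and the $k$-blocks can be distinguished by a tree decomposition [4]. Both notions fix the order of the separators in advance. Balcan *et al.* [1] showed that the $(\alpha,\beta)$-clusters of Mishra *et al.* [10] can number $n^{\Omega(\log n)}$. They also gave polynomial bounds for self-determined communities with fixed parameters, and recovered such communities from a random member. Their method relies on a constant gap between the votes received by members and by non-members, which maximal clusters need not have.

EgoChain combines classical ideas. Moving weight between two nodes that never occur together goes back to Zykov [14] and to Motzkin and Straus [12]. Counting objects through the success probability of a random procedure follows Karger and Stein [8], and the use of a random chain follows Lubell [9].

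## 3 Maximal clusters

Unless stated otherwise, $G=(V,E)$ is an undirected, unweighted network with $n$ nodes. Self loops play no role. We identify a set of nodes with the subnetwork it induces. We write $N(v)$ for the set of neighbors of $v$, and $\deg_C(v)=|N(v)\cap C|$.

**Definition 1 (Cuts).** A *cut* of $D\subseteq V$ is a partition $(A,S,B)$ of $D$ in which the *sides* $A,B$ are non-empty and are not joined by an edge. Its *ratio* is $|S|/\min\{|A|,|B|\}$. If $D$ is not a clique, $h(D)$ denotes the minimum ratio of a cut of $D$. A cut attaining it is *sparsest*, and its set $S$ is a *sparsest separator*. A cut *splits* a set $C$ if $C$ meets both sides.

The cohesion of $D$, as defined in [2], equals $h(D)/(1+h(D))$, so the two measures have the same sparsest separators. The next definition restates the maximality criterion of [2].

**Definition 2 (Maximal clusters).** A set $D\supsetneq C$ *subsumes* $C$ if $D$ is a clique, or if $D$ has a sparsest separator $S$ such that $C$ meets two components of $D\setminus S$. A non-empty set that no set subsumes is a *maximal cluster*.

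We use three immediate consequences. A maximal cluster is not split by any sparsest cut of a proper superset. It remains maximal in every induced subnetwork that contains it. If it is a clique, then it is a maximal clique. Conversely, $V$ and all maximal cliques are maximal clusters.

**Example.** Let $C$ and $C'$ be two copies of a bounded-degree expander with $h>2$, glued at a node $u$. Consider $D=C\cup X$, where $\emptyset\ne X\subseteq C'\setminus\{u\}$. The separator $\{u\}$ gives ratio $1/|X|$. Now take a cut whose separator disconnects $C$, and let $a$ be the smaller of the numbers of nodes of $C$ on its two sides. Its ratio exceeds $2\max\{a,1\}/(a+|X|)\ge1/|X|$, so it is not sparsest. Hence $C$ is maximal.

**Lemma 3.** *In a sparsest cut $(A,S,B)$, every node of $S$ has a neighbor in $A$ and a neighbor in $B$.*

*Proof.* A node of $S$ with no neighbor in one side could be moved to the other side. This would decrease the ratio. □

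**Lemma 4.** *Let $C$ be a maximal cluster that is not a clique, let $v\notin C$, and let $D=C\cup\{v\}$.*

1. *Every cut of $D$ that splits $C$ has ratio greater than $\deg_C(v)$.*
2. *If $y\in C$ is non-adjacent to some other node of $C$, then $\deg_C(v)<\deg_D(y)$.*
3. *$\deg_C(v)\le\min_{y\in C}\deg_C(y)\le|C|-2$.*

*Proof.* A sparsest cut of $D$ does not split $C$, so one of its sides is $\{v\}$. Thus $h(D)\ge\deg_C(v)$. A cut that splits $C$ is not sparsest, which proves (1).

For (2), apply (1) to the cut with side $\{y\}$ and separator $N(y)\cap D$. For (3), apply (2) to a node $y$ of minimum degree in $C$, and note that $\deg_D(y)\le\deg_C(y)+1$. □

## 4 Counting clusters in arbitrary networks

Let $g(n)$ be $3^{n/3}$, $4\cdot3^{(n-4)/3}$, or $2\cdot3^{(n-2)/3}$, according to whether $n$ is $0$, $1$, or $2$ modulo $3$.

**Theorem 5 (Moon–Moser [11], Jin–Li [7]).** *For $n\ge3$, the maximum number of maximal cliques in an $n$-node network is $g(n)$. Every network attaining it is complete multipartite. Every network not attaining it has at most $\frac{11}{12}g(n)$ maximal cliques.*

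Let $f(G)$ be the number of maximal clusters of $G$ that are not cliques. Call a node *universal* if it is adjacent to all other nodes.

**Lemma 6.** *If $G$ has $\nu$ non-universal nodes, then $f(G)+1\le2^{\nu/2+1}$.*

*Proof.* We use induction on $n$. If $G$ is a clique, then $f(G)=0$. Otherwise, take a sparsest cut $(A,S,B)$ with $|A|\le|B|$. Every maximal cluster other than $V$ avoids $A$ or $B$, so
$$f(G)+1\le\bigl(f(G\setminus A)+1\bigr)+\bigl(f(G\setminus B)+1\bigr).$$
All nodes of $A\cup B$ are non-universal. If $|A|\ge2$, then $\nu$ drops by at least $2$ in both terms, and we are done.

Suppose that $|A|=1$ and $|B|\ge3$. By Lemma 3, the node of $A$ is universal in $G\setminus B$. Thus $\nu$ drops by at least $1$ in the first term and by at least $4$ in the second. This suffices, since $2^{-1/2}+2^{-2}<1$.

In the remaining case, $|A|=1$ and $|B|\le2$, so $h(V)\ge n-3$. Isolating a non-universal node $y$ gives a cut of ratio $\deg(y)$. Hence the complement $H$ of $G$ has maximum degree at most $2$. We count directly.

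Let $C$ be a maximal cluster that is not a clique, and let $v\notin C$. By Lemma 4(3), $v$ has exactly two $H$-neighbors, both in $C$, and $\deg_C(v)=|C|-2$. Let $y$ be one of them. If $y$ had an $H$-neighbor in $C$, then $\deg_{C\cup\{v\}}(y)\le|C|-2$, contrary to Lemma 4(2). So all $H$-neighbors of $y$ lie outside $C$.

It follows that each component of $H$ either lies in $C$, or is properly 2-colored by membership in $C$, with all its nodes outside $C$ having degree $2$. The number of possible intersections of $C$ with a component of size $k$ is therefore $1$ for $k\le2$, at most $2$ for $k=3$, and at most $3$ for $k\ge4$. Multiplying over the components gives $f(G)\le2^{\nu/2}$. □

**Theorem 7.** *For $n\ge166$, the maximum number of maximal clusters in an unweighted $n$-node network is exactly $g(n)+1$.*

*Proof.* For $n\ge166$ we have $g(n)/12\ge3^{(n-7)/3}\ge2^{n/2+1}$. At $n=166$, the last inequality reads $3^{53}\ge2^{84}$. By Theorem 5 and Lemma 6, a network with fewer than $g(n)$ maximal cliques thus has at most $g(n)$ maximal clusters.

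A network with $g(n)$ maximal cliques is complete multipartite. We claim that $V$ is its only other maximal cluster. Otherwise, take a maximal cluster $C$ that is not a clique, and a node $v\notin C$. By Lemma 4(3), $C$ contains two nodes $y,y'$ from the part of $v$. Then $\deg_{C\cup\{v\}}(y)=\deg_C(v)$, contrary to Lemma 4(2). □

## 5 The EgoChain procedure

EgoChain (see Figure 1) maintains a set $D$ that contains a root node $u$, and repeatedly computes a sparsest cut of $D$. If $u$ lies on one side, the other side is discarded. If $u$ lies in the separator, Lemma 3 provides a neighbor of $u$ on each side. The procedure deletes one of these two neighbors at random and gives its weight to the other. All unspecified choices are arbitrary.

```
 1: Procedure EgoChain(G, u)
 2:   D := V;  w(x) := 1 for every neighbor x of u
 3:   repeat
 4:     output D
 5:     if D is a clique then return
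 6:     (A, S, B) := a sparsest cut of D
 7:     if u ∈ A then D := A ∪ S
 8:     else if u ∈ B then D := B ∪ S
 9:     else
10:       choose neighbors x ∈ A and y ∈ B of u
11:       with probability w(y)/(w(x)+w(y)), swap the names x and y
12:       w(x) := w(x) + w(y);  D := D \ {y}
```
Figure 1: Sampling a chain of candidate clusters around a node.

The set $D$ shrinks at every step, so the output is a chain of at most $n$ sets.

**Example run.** Let $G$ be the 4-cycle $u,x,z,y$, and suppose that the first separator is $\{u,z\}$. With probability $1/2$ the procedure deletes $y$, leaving the path $u,x,z$. The next separator is $\{x\}$, and the run ends at the clique $\{u,x\}$. Otherwise it ends at $\{u,y\}$.

**Analysis.** The weights compensate a cluster for each risk of deletion that it survives.

**Lemma 8.** *Let $C$ be a maximal cluster and let $u\in C$. Put $\delta=\deg(u)$ and $c=\deg_C(u)$. Then EgoChain$(G,u)$ outputs $C$ with probability at least $\max\{3^{-\delta/3},\delta^{-c}\}$, where $0^0=1$.*

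*Proof.* Define
$$\Phi=\begin{cases}\prod_{x\in N(u)\cap C}w(x)&\text{if }C\subseteq D,\\0&\text{otherwise.}\end{cases}$$
Initially $\Phi=1$. Stop the process as soon as $D=C$ or $C\not\subseteq D$. This happens by the end of the run, because a clique cannot properly contain $C$.

Before the stopping time we have $C\subsetneq D$, so the cut in line 6 does not split $C$. Since $u\in C$, lines 7 and 8 delete no node of $C$ and leave $\Phi$ unchanged.

In line 10, at most one of $x,y$ belongs to $C$. If neither does, $\Phi$ is unchanged. Suppose that $x\in C$, the other case being symmetric. With probability $w(x)/(w(x)+w(y))$, the value $\Phi$ is multiplied by $(w(x)+w(y))/w(x)$, and otherwise it becomes $0$. Thus every step preserves the expectation of $\Phi$, and $\mathbb E[\Phi]=1$ at the stopping time.

At all times, the weights of the neighbors of $u$ in $D$ are positive integers with sum $\delta$. Since $k\le3^{k/3}$ for every positive integer $k$, we have $\Phi\le3^{\delta/3}$. Clearly also $\Phi\le\delta^c$. At the stopping time, $\Phi$ is non-zero only if $D=C$, and the lemma follows. □

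A chain contains at most one member of any family of pairwise non-nested sets. This gives:

**Corollary 9.** *A node of degree $\delta$ belongs to at most $3^{\delta/3}$ pairwise non-nested maximal clusters.*

## 6 Counting clusters in sparse networks

Throughout this section, $G$ is $d$-degenerate, $d\ge2$, and the constants hidden by $O(\cdot)$ are absolute. Any $m\ge1$ nodes span fewer than $dm$ edges, and cliques have at most $d+1$ nodes. By Lemma 4(3), if $C$ is a maximal cluster that is not a clique, then
$$\deg_C(v)\le d\quad\text{for all }v\notin C.\tag{1}$$

### 6.1 Nested clusters

We first bound the number of maximal clusters of similar size that one run of EgoChain can output.

**Lemma 10.** *A chain of maximal clusters whose sizes lie in $[m,2m]$ has $O(d^2)$ members.*

*Proof.* At most one member is a clique, and we ignore it. The range $[m,2m]$ is covered by $O(d)$ intervals of the form $[s,(1+\frac1{d+1})s]$. It suffices to show that a chain $C_0\subsetneq\dots\subsetneq C_\ell$ with sizes in one such interval has $\ell\le d+1$.

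For $i<\ell$, let $k_i$ be the maximum of $\deg_{C_i}(v)$ over $v\in C_{i+1}\setminus C_i$. By (1), $0\le k_i\le d$. We show that these integers strictly decrease.

Suppose that $k_{i+1}\ge k_i$, and take $v\in C_{i+2}\setminus C_{i+1}$ with $\deg_{C_{i+1}}(v)=k_{i+1}$. Define
$$A=(C_{i+1}\setminus C_i)\cup\{v\},\qquad S=N(A)\cap C_i,\qquad B=C_i\setminus S.$$
Every node of $A$ has at most $k_{i+1}$ neighbors in $C_i$, so $|S|\le k_{i+1}|A|$. Since $|A|\le s/(d+1)$, we also have $|B|\ge s-d|A|\ge|A|$. Hence $(A,S,B)$ is a cut of $C_{i+1}\cup\{v\}$ that splits $C_{i+1}$ and has ratio at most $k_{i+1}$. This contradicts Lemma 4(1). □

### 6.2 Anchors

Lemmas 8 and 10 will give a linear bound for each of the $\log n$ size scales. To avoid losing a logarithmic factor, we show that a large cluster can be reached from many roots. Set
$$t=4d^2(12d)^d,\qquad L=(d+1)!\,t^{d+1},\qquad\Delta=L+256d^3.$$

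**Definition 11 (Anchors).** An *anchor* of a set $C$ is a node $u\in C$ with $\deg(u)\le\Delta$ and $\deg_C(u)\le256d^3$.

If almost every member of $C$ had many outside neighbors, we could attach some of those neighbors to one half of $C$ and thereby create a sparse cut through $C$. To make this precise we use the sunflower lemma [6]: among more than $k!(t-1)^k$ distinct sets of size $k$, there are $t$ sets whose pairwise intersections all coincide.

**Lemma 12.** *A maximal cluster $C$ of size $m\ge32d^2$ has at least $m/(128d^2)$ anchors.*

*Proof.* Call $y\in C$ *exposed* if it has at least $L$ neighbors outside $C$. Fewer than $m/(128d^2)$ nodes of $C$ have more than $256d^3$ neighbors in $C$. It therefore suffices to show that at least $m/(64d^2)$ nodes of $C$ are not exposed. Assume the contrary.

*Sunflowers.* For $x\notin C$, put $E_x=N(x)\cap C$. The cluster $C$ is too large to be a clique, so $|E_x|\le d$ by (1). Pad each $E_x$ to size $d+1$ with dummy elements of its own. For each exposed $y$, apply the sunflower lemma to the padded sets of its outside neighbors. We obtain $t$ outside neighbors $x$ of $y$ whose sets $E_x$ pairwise intersect in the same set $K_y$. Here $y\in K_y$ and $|K_y|\le d$. The $t$ sets $E_x\setminus K_y$ are the *petals* of $y$. They are pairwise disjoint and may be empty.

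*A random set.* Let $R$ contain each node of $C$ independently with probability $1/(12d)$. Call $y$ *served* if it is exposed and at least $d$ of its petals lie in $R$. The petals of $y$ lie in $R$ independently, each with probability at least $(12d)^{-d}$. Dividing them into $d$ equal groups shows that an exposed node fails to be served with probability at most $de^{-4d}\le1/(192d^2)$.

By Markov's inequality, each of the following two properties fails with probability at most $1/3$: that $|R|\le m/(4d)$, and that at most $m/(64d^2)$ exposed nodes are not served. Fix $R$ with both properties, and put
$$z=\lceil m/(32d^2)\rceil\le m/(16d^2).$$
By our assumption, fewer than $z$ nodes of $C$ are not served.

*A small region of $C$.* More than half of the nodes of $C$ have fewer than $4d$ neighbors in $C$. Let $Z$ consist of $z$ such nodes, and define
$$Y=R\cup Z\cup(N(Z)\cap C),\qquad W'=\bigcup_{y\in Y\text{ served}}K_y,\qquad W=Y\cup W'.$$
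Then $|Y|\le m/(4d)+4dz\le m/(2d)$, so $|W|\le d|Y|\le m/2$. No node of $W\setminus W'$ is served, so $|W'|>|W|-z\ge0$.

Every node of $W'$ has at least $d$ neighbors $x\notin C$ with $E_x\subseteq W$. Every such $x$ has at most $d$ neighbors in $W'$. By Hall's theorem, $W'$ can be matched onto a set $X$ of these nodes. In particular, $|X|=|W'|>0$.

*The contradiction.* Let $D=C\cup X$. All neighbors of $Z\cup X$ in $C$ lie in $W$, so
$$(Z\cup X,\;W\setminus Z,\;C\setminus W)$$
is a cut of $D$. Both of its sides have at least $|W|$ nodes, and its separator has fewer. Hence $h(D)<1$.

On the other hand, a sparsest cut of $D$ does not split $C$, so it has a side $A\subseteq X$. The $|A|$ nodes of $C$ matched to $A$ must lie in its separator. Hence $h(D)\ge1$, a contradiction. □

### 6.3 Counting and listing

Order the nodes so that each has at most $d$ later neighbors. Let $G_u$ be the subnetwork induced by $u$ and the nodes that follow it. A maximal cluster of $G$ whose first node is $u$ is maximal in $G_u$. By Lemma 8, EgoChain$(G_u,u)$ outputs it with probability at least $3^{-d/3}$.

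**Theorem 13.** *For $d\ge2$, an unweighted $d$-degenerate network with $n$ nodes has $O(d^8\,3^{d/3}\,n)$ maximal clusters.*

*Proof.* Let $m_j$ be the number of maximal clusters of $G$ with size in $[2^j,2^{j+1})$. By Lemma 10, any chain contains $O(d^2)$ of them.

First, run EgoChain$(G_u,u)$ once for each $u$. The expected number of outputs that are maximal clusters of $G$ in this size range is at least $3^{-d/3}m_j$. Therefore
$$m_j=O(d^2\,3^{d/3}\,n).\tag{2}$$

Next, run EgoChain$(G,u)$ once for each $u$. By Lemma 8, the run from an anchor of a maximal cluster outputs that cluster with probability at least $\Delta^{-256d^3}$. If $2^j\ge32d^2$, Lemma 12 gives
$$m_j\cdot\frac{2^j}{128d^2}\cdot\Delta^{-256d^3}=O(d^2n).$$
With $M=d^4\Delta^{256d^3}$, this reads
$$m_j=O(Mn/2^j).\tag{3}$$

We have $\log\Delta=O(d^2\log d)$, so $\log M=O(d^5\log d)$. By (2), the scales with $2^j<M$ contribute $O(d^7\log d\cdot3^{d/3}n)$. By (3), all other scales together contribute $O(n)$. □

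When $3$ divides $d$ and $n\ge d+3$, the network $K_{n-d,3,\dots,3}$ is $d$-degenerate and has $(n-d)3^{d/3}$ maximal cliques [5]. Thus only the polynomial factor in $d$ can be improved.

**Theorem 14.** *Given an oracle for sparsest cuts, a list containing all maximal clusters of an unweighted $d$-degenerate network can be produced deterministically with at most $2^dn^2$ oracle calls. With probability at least $1-1/n$, such a list can be produced with $O(3^{d/3}(d+\log n)n^2)$ calls. The same bounds hold for the lengths of the lists.*

*Proof.* Each random choice of EgoChain$(G_u,u)$ deletes a neighbor of $u$, so a run makes at most $d$ such choices. Following both outcomes of every choice gives at most $2^d$ runs per node, each of at most $n$ steps. Every maximal cluster has positive probability of being output, so it appears in one of these runs.

For the second claim, let $F$ be the bound of Theorem 13, and make $\lceil3^{d/3}\ln(nF)\rceil$ independent runs from each node. Each maximal cluster is missed with probability at most $1/(nF)$, and a union bound completes the proof. □

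**Remark.** In a weighted network, a cluster is maximal if it is maximal under some weight threshold [2]. With $k$ distinct edge weights, thresholding yields at most $k+1$ unweighted subnetworks. Theorem 13 and the deterministic bound of Theorem 14 therefore hold for weighted $d$-degenerate networks with an extra factor of $k+1$.

## 7 The precision of C-Rank

On an unweighted network, C-Rank identifies candidates as follows, starting from $D=V$. It lists $D$, and stops if $D$ is a clique. Otherwise, it finds a sparsest separator $S$ of $D$. For each component $K$ of $D\setminus S$, it recurses on $S\cup K$ unless this set is already listed.

We study the version with exact separators, for which full recall is proved in [2]. By *precision* we mean the fraction of the listed candidates that are maximal. Later phases of C-Rank filter the list, but only after it has been generated.

### 7.1 Upper bound

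**Lemma 15.** *On a $d$-degenerate network with $d\ge2$, C-Rank lists $n^{O(d\log n)}$ candidates.*

*Proof.* Suppose that $D$ is not a clique. Isolating a node of minimum degree shows that $h(D)\le d$. A sparsest separator $S$ thus satisfies $|S|\le d|D\setminus S|/2$, which gives $|D\setminus S|\ge2|D|/(d+2)$.

Fix a largest component of $D\setminus S$, and call the recursive steps to the other components *light*. A light step discards at least half of $D\setminus S$, so it multiplies $|D|$ by at most $1-1/(d+2)$.

Each candidate is reached in fewer than $n$ steps, of which at most $(d+2)\ln n$ are light. It is determined by the number of steps and by the positions and targets of the light ones. Hence there are at most $n(n^2+1)^{(d+2)\ln n}$ candidates. □

### 7.2 Lower bound

We build a network in layers. Each time C-Rank removes a layer, it branches over many *marker* nodes. The chosen marker then lies in the separators of the subsequent layers, so different branches do not merge.

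**Expanders.** For every even $N\ge4$ there is a cubic graph on $N$ nodes whose expansion is at least an absolute positive constant [3]. Subdivide each of its edges once, and call the result $P$. We refer to the $N$ original nodes as *branch nodes*. Note that $|P|=5N/2$.

Subdivision changes the expansion by only a constant factor. So, for an absolute constant $\alpha>0$, every $U\subseteq P$ with $|U|\le|P|/2$ has at least $\alpha|U|$ neighbors outside $U$. For $T\subseteq P$, each node of $T$ is adjacent to at most three components of $P\setminus T$. The components of size at most $|P|/2$ therefore have total size at most $3|T|/\alpha$. With $\gamma=\lceil1+3/\alpha\rceil$, we obtain:

$(*)$ If $\gamma|T|<|P|$, then some component of $P\setminus T$ contains all but at most $\gamma|T|$ nodes of $P$.

**The network.** Let $r\ge2$. Start with an independent set $V_0=X_1\cup\dots\cup X_r$, where the $X_j$ are disjoint sets of $2^r$ markers. For $j=1,\dots,r$, obtain $V_j$ from $V_{j-1}$ in two steps:

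1. Add two disjoint subdivided expanders $P_j$ and $Q_j$, each with $4\gamma|V_{j-1}|$ branch nodes.
2. Join every node of $V_{j-1}\setminus X_j$ to $2\gamma$ branch nodes of $P_j$ and to $2\gamma$ branch nodes of $Q_j$, using no branch node twice.

The resulting network $G_r$, on the node set $V_r$, has $r2^r(1+20\gamma)^r$ nodes.

**Lemma 16.** *$G_r$ is 2-degenerate.*

*Proof.* For $j=r,\dots,1$, delete first the subdivision nodes of $P_j\cup Q_j$ and then its branch nodes. At the time of deletion, the former have degree $2$ and the latter have degree at most $1$. What remains is the independent set $V_0$. □

A *level-$j$ set* is obtained from $V_j$ by deleting all but one marker from each of $X_{j+1},\dots,X_r$.

**Lemma 17.** *Let $D$ be a level-$j$ set, where $2\le j\le r$. Then $S^*=(D\cap V_{j-1})\setminus X_j$ is the unique sparsest separator of $D$.*

*Proof.* Write $P=P_j$, $Q=Q_j$, and $s=|S^*|$. The components of $D\setminus S^*$ are $P$, $Q$, and the single nodes of $X_j$. They can be grouped into two sides of equal size. This gives a cut of ratio
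$$\frac{2s}{|D|-s}\le\frac{s}{|P|}\le\frac1{10\gamma}.\tag{4}$$

Let $(A,S,B)$ be a sparsest cut. Its ratio is at least $2|S|/(|D|-|S|)$, so (4) implies $|S|\le s$. Let $P^\circ$ and $Q^\circ$ be the components of $P\setminus S$ and $Q\setminus S$ given by $(*)$. Each of them lies within one side of the cut.

Let $Z_P$ be the set of nodes of $S^*$ that have no neighbor in $P^\circ$, and define $Z_Q$ likewise. Each node of $Z_P$ has $2\gamma$ neighbors of its own in $P\setminus P^\circ$, and similarly for $Z_Q$. By $(*)$,
$$|Z_P|\le\tfrac12|S\cap P|,\qquad|Z_Q|\le\tfrac12|S\cap Q|.\tag{5}$$

Suppose that $P^\circ$ and $Q^\circ$ lie on the same side, say $B$. Then $|A\cap(P\cup Q)|\le\gamma|S|$. Also $A\cap S^*\subseteq Z_P$, so $|A\cap S^*|\le|S|/2$. Since $j\ge2$, each marker in $A\cap X_j$ has a neighbor in $P_1\subseteq S^*$ that is adjacent to no other marker. This neighbor lies in $A\cup S$, so $|A\cap X_j|\le|A\cap S^*|+|S|$. Altogether $|A|\le(\gamma+2)|S|$. The ratio of the cut is then at least $1/(\gamma+2)$, contrary to (4).

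Hence $P^\circ$ and $Q^\circ$ lie on opposite sides, and so $S^*\setminus S\subseteq Z_P\cup Z_Q$. By (5),
$$|S^*\setminus S|\le\tfrac12|S\setminus S^*|.$$
Since $|S|\le|S^*|$, we also have $|S\setminus S^*|\le|S^*\setminus S|$. Both differences are therefore empty. □

**Theorem 18.** *Fix $d\ge2$. The maximum number of candidates that C-Rank, with exact sparsest separators, lists on an unweighted $d$-degenerate network with $n$ nodes is $n^{\Theta(\log n)}$. Its worst-case precision on these networks is $n^{-\Theta(\log n)}$. Both statements hold under every tie-breaking rule.*

*Proof.* Run C-Rank on $G_r$. It starts from $V_r$, which is the only level-$r$ set. By Lemma 17, when it processes a level-$j$ set with $j\ge2$, its children include $S^*\cup\{x\}$ for every $x\in X_j$. Every level-$(j-1)$ set arises in this way, and every listed set is processed. By induction, C-Rank lists all $2^{r(r-1)}$ level-1 sets.

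Given a large $n$, take the largest $r$ with $|V_r|\le n$, so that $r=\Theta(\log n)$, and pad $G_r$ with isolated nodes. The network $G_r$ is connected, since its sparsest separator is non-empty. C-Rank therefore still processes $V_r$, and it lists $n^{\Omega(\log n)}$ candidates. By Lemma 16 and Theorem 13, only $O(n)$ of them are maximal.

Lemma 15 gives the matching bound on the number of candidates. It also gives the matching bound on precision, since the candidate $V$ is always maximal. □

## 8 Conclusions

Maximal clusters are far more varied than maximal cliques, yet their worst-case numbers are almost the same. In large unweighted networks the two maxima differ by one. In $d$-degenerate networks they differ by at most a factor polynomial in $d$. C-Rank can nevertheless generate a quasi-polynomial number of candidates on 2-degenerate networks, where splitting around one root at a time needs only a quadratic number.

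Three questions remain. We do not know whether the factor $d^8$ in Theorem 13 can be removed. For weighted networks of bounded degeneracy our bound is $O(n^2)$, and the truth may be close to linear. Finally, our listing algorithm relies on exact sparsest separators, as does the recall guarantee of C-Rank, and these are NP-hard to compute in general. It would be interesting to know whether full recall can be achieved on sparse networks in polynomial time.
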